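# Noninterior Path Following for a Class of $C^1$ Multiobjective Programs, with Hölder Threshold 1/3 for a Regular Path

Claude

*Autonomous unpublished manuscript*

Su, Zha, and Xu proved that, under boundedness, regularity, and cone conditions, a noninterior homotopy path leads to the KKT set of a multiobjective program with $C^3$ data. We keep conditions of the same type and lower the smoothness. We replace gradients by difference quotients with a small step and add a generic affine perturbation. For $C^1$ data, the homotopy then has a simple $C^1$ zero curve whose limit points are KKT points; it may have a singular set of length zero. If the gradients are Hölder continuous with exponent greater than $1/8$, the curve does not branch. If the exponent exceeds $1/3$, the curve is regular everywhere. For every exponent below $1/3$ we construct problems in which, for an open set of parameters, every path to the KKT set meets a singular point. With one more derivative, the same statements hold for exact gradients. For pseudoconvex objectives on a convex feasible set, a single path can be made to accumulate at the entire Pareto front.

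## 1. Introduction

Inequalities between vectors are componentwise. The class $C^{k,\kappa}$, $0<\kappa\le1$, consists of the $C^k$ mappings whose $k$th derivatives are locally Hölder continuous with exponent $\kappa$. The length of a set is its Hausdorff measure $\mathcal H^1$. We study the multiobjective program

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\tag{1}$$

where $f:R^n\to R^p$, $g:R^n\to R^m$, and $h:R^n\to R^l$ are at least $C^1$. Let $\Lambda^+$ be the unit simplex of $R^p$ and $U=\operatorname{diag}(u)$. A point $x$ is a Karush-Kuhn-Tucker (KKT) point if, for some $\lambda\in\Lambda^+$, $u$, and $v$,

$$\begin{gathered}\nabla f(x)\lambda+\nabla g(x)u+\nabla h(x)v=0,\qquad h(x)=0,\\ Ug(x)=0,\qquad g(x)\le0,\qquad u\ge0.\end{gathered}\tag{2}$$

Probability-one homotopy methods originate with Kellogg et al. [1] and Chow et al. [2]. Lin et al. [3] introduced the combined homotopy for convex programming. Song and Yao [4] treated (1) under a normal cone condition, which Zhao et al. [5] relaxed. Su et al. [6] allowed infeasible initial points and nonlinear auxiliary mappings. Recently, Ogunleye et al. [7] imposed the cone condition only at the initial point and drew attention to incomplete coverage of the Pareto front.

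The proofs in this line of work rest on Sard's theorem, which requires a $C^2$ homotopy. The homotopy contains gradients, so [6] assumes $C^3$ data. Bates [8] showed that a $C^{1,1}$ homotopy suffices, which lowers the requirement to $C^{2,1}$ data. Examples of Whitney's type [9, 10] show that Sard's theorem goes no further. For rougher problems, one usually follows the zeros of a piecewise linear interpolant on a refining triangulation [11], or of a smoothed mapping supplied by the user [12].

In this paper we determine what can be obtained from an explicit equation that uses the data at no more than $n+1$ points. Under assumptions $(B_1)$–$(B_4)$ below, with a small difference step and a generic affine perturbation whose linear part is small, the following smoothness suffices.

| Conclusion about the path | Exact gradients | Difference quotients |
|---|---|---|
| Simple and locally rectifiable | $C^{1,1}$ | $C^1$ |
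| $C^1$, regular outside a set of length zero | $C^2$ | $C^1$ |
| No branching | $C^{2,\kappa}$, $\kappa>1/8$ | $C^{1,\kappa}$, $\kappa>1/8$ |
| Regular everywhere | $C^{2,\kappa}$, $\kappa>1/3$ | $C^{1,\kappa}$, $\kappa>1/3$ |

The first two entries for exact gradients apply to the homotopy of [6] itself. The last row is the full conclusion proved in [6]. It rests on a transversality lemma that holds below the range of Sard's theorem, and we show that $1/3$ cannot be lowered in either column. The weights may also vary along the path, which yields the result on the Pareto front.

Several ideas are borrowed. The use of the coarea formula and Moore's triod theorem to describe generic level sets comes from Alberti et al. [13]. Our covering argument is an anisotropic form of the one behind Bulinskaya's lemma [14]. The counterexamples add two functions of one variable, as in Grinberg [10]. They are made stable by a recurrence argument of the kind used by Moreira and Yoccoz [15].

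Section 2 constructs the homotopy and proves the main theorem. Section 3 gives the counterexamples, and Section 4 concludes.

## 2. Theoretical Analysis of the Noninterior Path Following Algorithm

Fix $x^{(0)}\in R^n$ and a vector $\bar g>g(x^{(0)})$, and put $\bar h=h(x^{(0)})$. The shift in [6] is one such choice. For $\mu\in[0,1]$, let

$$\Omega(\mu)=\{x:g(x)\le\mu\bar g,\ h(x)=\mu\bar h\},\qquad I(x,\mu)=\{i:g_i(x)=\mu\bar g_i\}.$$

The feasible set is $\Omega=\Omega(0)$. The result to be improved is the following.

**Theorem 1** (see [6, Theorem 6]). *Let $f,g,h$ be $C^3$. Suppose that the sets $\Omega(\mu)$ and auxiliary $C^2$ mappings $\xi_i,\eta_j$ satisfy the boundedness, growth, independence, and cone conditions $(C_1)$–$(C_4)$ of [6], and that $\nabla h^T\nabla_v\eta$ is nonsingular. Then, for almost all values of its parameters, the homotopy (9) of [6] has a regular $C^1$ zero curve from the initial point, and its limit points as $\mu\to0$ satisfy (2).*

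The statement in [6] speaks of convergence to one point, but the proof concerns limit points. The nonsingularity assumption is introduced during that proof.

We allow the auxiliary mappings to depend on the constraint gradients. Let $\xi_i,\eta_j:R^n\times R^n\times R\to R^n$ be $C^2$ mappings that vanish when their last argument is zero. For $t>0$, let $\nabla_t\varphi(x)$ have components $(\varphi(x+te_i)-\varphi(x))/t$, and let $\nabla_0=\nabla$. Put

$$N_t(x,u,v)=\sum_{i=1}^m\xi_i(x,\nabla_tg_i(x),u_i)+\sum_{j=1}^l\eta_j(x,\nabla_th_j(x),v_j).$$

We make the following assumptions.

$(B_1)$ The union of the sets $\Omega(\mu)$, $0\le\mu\le1$, is bounded.

$(B_2)$ Let $x^k\in\Omega(\mu_k)$ and $(x^k,\mu_k)\to(x,\mu)$. Let $y^k,u^k\ge0$ vanish outside $I(x,\mu)$, and let $z^k_jv^k_j\ge0$ for all $j$. If $\|(y^k,z^k,u^k,v^k)\|\to\infty$, then
$$\|\nabla g(x^k)y^k+\nabla h(x^k)z^k+N_0(x^k,u^k,v^k)\|\to\infty.$$

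$(B_3)$ If $x\in\Omega(1)$, $u\ge0$ vanishes outside $I(x,1)$, and $x+N_0(x,u,v)=x^{(0)}$, then $x=x^{(0)}$ and $v=0$.

$(B_4)$ The matrix $\nabla h(x^{(0)})^TE_0$ is nonsingular, where $E_0=\partial_vN_0(x^{(0)},0,0)$.

Choose $\beta>0$ in $R^m$, a step $\tau\in[0,1]$, and a $C^2$ weight rule $\lambda:R^p\times(0,1]\to\Lambda^+$. Write $w=(x,u,v)$, $t=\tau\mu$, and $\lambda=\lambda(f(x),\mu)$. Our homotopy $H=(H_1,H_2,H_3)$ is

$$\begin{aligned}H_1={}&(1-\mu)\big[\nabla_tf(x)\lambda+(1-\mu)\nabla_tg(x)u+\nabla_th(x)v\big]\\&+N_t\big(x,\mu(1-\mu)u,\mu v\big)+\mu(x-x^{(0)})+\mu(1-\mu)\big[\alpha+A(w,\mu)\big],\\ H_2={}&h(x)-\mu\bar h,\\ H_3={}&U\big(g(x)-\mu\bar g\big)+\mu\beta,\end{aligned}\tag{3}$$

where $\alpha\in R^n$ and $A:R^{n+m+l+1}\to R^n$ is linear. A zero is *regular* if $DH$ has full row rank there, and *singular* otherwise.

*Remark 2.* (1) Assumptions $(B_1)$ and $(B_2)$ follow from $(C_1)$ and $(C_2)$ of [6], read uniformly in $(x,\mu)$ as the proof there requires. Assumption $(B_3)$ follows from $(C_3)$ and $(C_4)$, and $(B_4)$ is the nonsingularity assumption at one point. For $N_0=\nabla g\,u+\nabla h\,v$, the Mangasarian-Fromovitz condition on the sets $\Omega(\mu)$ gives $(B_2)$ and $(B_4)$.

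(2) The last block of the homotopy in [6] forces $\lambda=\lambda^{(0)}$. That homotopy is therefore (3) with $\tau=0$, $A=0$, and constant weights.

(3) For $\tau>0$, evaluating $H$ takes function values at $n+1$ points, and evaluating $DH$ takes only first derivatives at those points.

Let $w^{(0)}=(x^{(0)},u^{(0)},0)$, where $u^{(0)}_i=\beta_i/(\bar g_i-g_i(x^{(0)}))$. Let $K>0$ bound all $\|\nabla f_q\|$ within distance 1 of the set in $(B_1)$.

**Lemma 3.** *Assume $(B_1)$–$(B_4)$. There are $R_0>\|u^{(0)}\|$ and $\tau_0\in(0,1]$, depending on $f$ only through $K$, such that the following hold whenever $\tau\le\tau_0$, $\|A\|\le\tau_0$, and $\|\alpha\|\le K$.*

*(a) $H$ has no zero with $0<\mu\le1$, $u\ge0$, and $\|(u,v)\|=R_0$.*

*(b) The only zero of $H(\cdot,1)$ with $u\ge0$ and $\|(u,v)\|\le R_0$ is $w^{(0)}$.*

*(c) If $\tau>0$ or the data are $C^{1,1}$, then $w^{(0)}$ has local degree $\pm1$, and the zeros near $(w^{(0)},1)$ form a Lipschitz graph over $\mu$.*

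*Proof.* (a) Let $M_0$ be the closed set of $(w,\mu)$ with $0\le\mu\le1$, $x\in\Omega(\mu)$, $u\ge0$, and $H_3=0$. It contains all zeros with $\mu>0$ and $u\ge0$. Write

$$H_1=S_t(w,\mu)+(1-\mu)\big[\nabla_tf(x)\lambda+\mu\alpha\big]+\mu(1-\mu)A(w,\mu).$$

The bracket has norm at most $K'=(\sqrt n+1)K$. We claim that

$$T=\{(w,\mu)\in M_0:\|S_0(w,\mu)\|\le(1-\mu)K'\}$$

is bounded. Otherwise, take a sequence in $T$ with $(x^k,\mu_k)\to(x,\mu)$ and $\|(u^k,v^k)\|\to\infty$. Since $H_3=0$, the components of $u^k$ outside $I=I(x,\mu)$ are bounded. Apply $(B_2)$ to

$$\big((1-\mu_k)^2u_I^k,\ (1-\mu_k)v^k,\ \mu_k(1-\mu_k)u_I^k,\ \mu_kv^k\big).$$

This vector must be bounded, so $v^k$ and $(1-\mu_k)u^k$ are bounded. Hence $\mu=1$ and $I\ne\emptyset$. Along a subsequence, $v^k\to\bar v$ and $(1-\mu_k)u^k\to\bar u$, where $\bar u$ vanishes outside $I$. The inequality defining $T$ gives $x+N_0(x,\bar u,\bar v)=x^{(0)}$. By $(B_3)$, $x=x^{(0)}$. This contradicts $I(x^{(0)},1)=\emptyset$ and proves the claim.

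Note that $(w^{(0)},1)\in T$. Choose $R_0>\max_T\|(u,v)\|$. On the compact set $M_0\cap\{\|(u,v)\|=R_0\}$, the function $\|S_0\|-(1-\mu)K'$ has a positive lower bound. Moreover, $S_{\tau\mu}\to S_0$ uniformly there as $\tau\to0$. This proves (a) for small $\tau_0$.

(b) Suppose that there are other zeros $w^k$ for steps $\tau_k\to0$. They satisfy $x^k+N_{\tau_k}(x^k,0,v^k)=x^{(0)}$, so $(B_3)$ gives $(x^k,v^k)\to(x^{(0)},0)$. Consequently,

$$x^k-x^{(0)}=-(E_0+o(1))v^k,\qquad 0=h(x^k)-h(x^{(0)})=-\big(\nabla h(x^{(0)})^TE_0+o(1)\big)v^k.$$

By $(B_4)$, $v^k=0$ for large $k$. Then $w^k=w^{(0)}$, a contradiction.

(c) Put $E_\tau=\partial_vN_\tau(x^{(0)},0,0)$ and

$$J=\begin{pmatrix}I&0&E_\tau\\ \nabla h(x^{(0)})^T&0&0\\ U^{(0)}\nabla g(x^{(0)})^T&\operatorname{diag}(g(x^{(0)})-\bar g)&0\end{pmatrix}.$$

By $(B_4)$, $J$ is nonsingular for small $\tau$. The Lipschitz constant in $w$ of $H(w,\mu)-J(w-w^{(0)})$ tends to zero on shrinking neighborhoods of $(w^{(0)},1)$. For $\tau>0$, this holds because $H$ is $C^1$. For $\tau=0$, $H$ is a $C^1$ function of $(w,\mu)$ and of the Lipschitz quantities $\nabla f,\nabla g,\nabla h$, and its derivatives with respect to these quantities vanish at $(w^{(0)},1)$. The contraction principle gives the graph, and the local degree is $\operatorname{sign}\det J$. $\square$

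We next recall four classical facts. A *triod* is a homeomorphic image of the letter Y.

**Lemma 4.** *(a) (Leray and Schauder [16].) Let $O\subset R^d$ be bounded and open. Let $H:\overline O\times[\varepsilon,1]\to R^d$ be continuous and nonzero on $\partial O\times[\varepsilon,1]$. If $\deg(H(\cdot,1),O,0)\neq0$, then a compact connected set of zeros meets both $\mu=\varepsilon$ and $\mu=1$.*

*(b) (Coarea formula [17].) Let $G$ be a locally Lipschitz mapping from an $(n+1)$-dimensional $C^1$ submanifold of a Euclidean space to $R^n$. For almost every $y$, compact subsets of $G^{-1}(y)$ have finite length. If $G$ is $C^1$, then for almost every $y$ the critical points in $G^{-1}(y)$ form a set of length zero.*

*(c) (See [18, Chapter 3].) Any two points of a compact connected set of finite length are joined within it by a simple arc. The arclength of a simple arc equals its $\mathcal H^1$ measure.*

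*(d) (Moore [19].) A family of pairwise disjoint triods in the plane is countable.*

The next lemma takes the place of the parameterized Sard theorem. Its exponents do not depend on the dimension.

**Lemma 5.** *Let $M\subset R^N$ be a $C^{1,\kappa}$ submanifold of dimension $n+1$, and let $G:M\to R^n$ be $C^{1,\kappa}$. Put $G_{\alpha,A}(z)=G(z)+\alpha+Az$. For almost every $(\alpha,A)\in R^n\times R^{n\times N}$:*

*(a) if $\kappa>1/3$, then $0$ is a regular value of $G_{\alpha,A}$;*

*(b) if $\kappa>1/8$, then $G_{\alpha,A}^{-1}(0)$ contains no triod.*

*Proof.* For $1\le d\le n$, let $\mathcal B_d$ be the set of parameters for which $DG_{\alpha,A}$ has rank at most $n-d$ at some zero. This set is $\sigma$-compact. We show that

$$\mathcal B_d\text{ has measure zero if }\kappa\,d(d+2)>1.\tag{4}$$

Locally, $M$ is a graph over $n+1$ of the coordinates. Fix the remaining columns of $A$ and absorb their contribution into $G$. By Fubini's theorem and countable subadditivity, we may assume that $z$ ranges over a closed cube in $R^{n+1}$ and that $A\in R^{n\times(n+1)}$ ranges over a bounded set.

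Divide the cube into $O(r^{-n-1})$ cubes of side $r$. Suppose that the cube with center $c$ contains a zero $z$ at which $B'=DG(z)+A$ has rank at most $n-d$. Put $B=DG(c)+A$, so that $\|B-B'\|=O(r^\kappa)$.

We first restrict $A$. Among the rows of $B'$, choose a basis of the row space with maximal volume, and add rows until there are $n-d$. By Cramer's rule, the other $d$ rows are combinations of these with coefficients of modulus at most 1. The corresponding $d$ rows of $B$ therefore lie within $O(r^\kappa)$ of the span of its other rows. That span has codimension at least $d+1$. Integrating row by row and summing over the choices of rows, we see that $A$ lies in a set of measure $O(r^{\kappa d(d+1)})$.

Now fix such an $A$. Taylor's formula gives

$$G(c)+\alpha+Ac=-B(z-c)+O(r^{1+\kappa}).$$

At least $d$ of the $n$ singular values of $B$ are $O(r^\kappa)$. Hence $\alpha$ lies in a box, determined by $c$ and $A$, with $n-d$ sides $O(r)$ and $d$ sides $O(r^{1+\kappa})$. Summing over the cubes bounds the measure of the bad parameters by

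$$O\big(r^{-n-1}\,r^{\kappa d(d+1)}\,r^{n+\kappa d}\big)=O\big(r^{\kappa d(d+2)-1}\big).$$

Letting $r\to0$ proves (4). The case $d=1$ is (a).

For (b), use (4) with $d=2$ to discard the parameters for which the rank is below $n-1$ at some zero. If $n=1$, there are none. Fix $A$ and cover the set where $z\mapsto G(z)+Az$ has rank at least $n-1$ by countably many charts in which $n-1$ of its components are coordinates. A triod contains arbitrarily small triods, so it suffices to treat one chart.

Fix the corresponding $n-1$ components of $\alpha$. As the last component varies, the zero sets are disjoint subsets of one plane. By Lemma 4(d), only countably many of them contain a triod. The set of parameters whose zero set contains a triod, in a chart or in $M$, is measurable. Indeed, it is the projection of a Borel set of pairs consisting of a parameter and a continuous injection of Y, and so it is analytic. Fubini's theorem now proves (b). $\square$

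Let $Z$ be the set of zeros of $H$ with $0<\mu\le1$, $u>0$, and $\|(u,v)\|<R_0$. We can now prove the main result.

**Theorem 6.** *Assume $(B_1)$–$(B_4)$ and let $0\le\tau\le\tau_0$. Put $k=1$ if $\tau>0$ and $k=2$ if $\tau=0$. Let the parameters range over $\|A\|\le\tau_0$ and $\|\alpha\|\le K$.*

*(i) Suppose that $f,g,h$ are $C^k$. For every $A$ and almost every $\alpha$, the set $Z$ contains a simple, locally rectifiable curve $\Gamma$ that starts at $(w^{(0)},1)$ and along which $\mu\to0$. The limit set of $(x,u,v,\lambda)$ along $\Gamma$ is nonempty, compact, and connected, and all its points satisfy (2).*

*(ii) Under the same hypothesis, for every $A$ and almost every $\alpha$, the singular points of $\Gamma$ form a set of length zero. Moreover, $\Gamma$ has an injective $C^1$ parameterization whose velocity vanishes only at these points.*

*(iii) Suppose that $f,g,h$ are $C^{k,\kappa}$ with $\kappa>1/8$. For almost every $A$, and then almost every $\alpha$, the curve $\Gamma$ is the entire path component of $(w^{(0)},1)$ in $Z$.*

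*(iv) Suppose that $f,g,h$ are $C^{k,\kappa}$ with $\kappa>1/3$. For almost every $A$, and then almost every $\alpha$, every point of $Z$ is regular. The curve $\Gamma$ is then the unique maximal $C^1$ solution in $0<\mu\le1$ of*

$$DH(w,\mu)\begin{pmatrix}\dot w\\ \dot\mu\end{pmatrix}=0,\quad\|(\dot w,\dot\mu)\|=1,\quad(w(0),\mu(0))=(w^{(0)},1),\quad\dot\mu(0)<0.\tag{5}$$

*(v) If $\tau=0$, conclusion (i) already holds for $C^{1,1}$ data.*

*Proof.* For $\mu>0$, the mapping $H$ is $C^1$ in (i) and (ii), $C^{1,\kappa}$ in (iii) and (iv), and locally Lipschitz in (v). Let

$$M=\{(w,\mu):0<\mu<1,\ u>0,\ H_2=0,\ H_3=0\}.$$

By $(B_2)$, $\nabla h$ has full column rank on each $\Omega(\mu)$. Also, $\partial_uH_3$ is nonsingular on $M$. Thus $M$ is a manifold of dimension $n+1$, as smooth as $g$ and $h$. On $M$ we have

$$\frac{H_1}{\mu(1-\mu)}=G+\alpha+A(w,\mu),\tag{6}$$

where $G$ does not depend on $(\alpha,A)$. When $H$ is $C^1$, a zero of $H$ in $M$ is regular exactly when it is a regular zero of (6).

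*Proof of (i) and (v).* By Lemma 3(a) and $H_3=0$, each set $Z_\varepsilon=Z\cap\{\mu\ge\varepsilon\}$ is compact. Fix $A$. Lemma 4(b), applied to (6), and Lemma 3(c) show that for almost every $\alpha$ all the sets $Z_\varepsilon$ have finite length.

Apply Lemma 4(a) to the product of a large open ball in $x$ and $\{u>0,\|(u,v)\|<R_0\}$. By Lemma 3, there are no boundary zeros and the degree is $\pm1$. With Lemma 4(c), we obtain for each $j\ge2$ a simple arc $\gamma_j$ in $Z_{1/j}$ from $(w^{(0)},1)$ to the level $\mu=1/j$. Parameterize it by arclength and extend it as a constant to $[0,\infty)$. A subsequence converges locally uniformly to a 1-Lipschitz path $\gamma$ in $\overline Z$.

For $1/j<\varepsilon$, the arc $\gamma_j$ spends time at most $\mathcal H^1(Z_\varepsilon)$ in $\{\mu>\varepsilon\}$. By Fatou's lemma, so does $\gamma$. Since $\gamma$ is Lipschitz, $\mu(\gamma(s))\to0$. Stop $\gamma$ at its first point with $\mu=0$, if there is one.

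We now have a path from $(w^{(0)},1)$ to the point at infinity in the one-point compactification of $Z$. In a Hausdorff space, a path between distinct points contains a simple arc with the same ends. Deleting the point at infinity from this arc gives $\Gamma$. Its compact subarcs have finite length by Lemma 4(c).

The vector $(x,u,v,\lambda)$ is bounded and continuous along $\Gamma$, so its limit set is nonempty, compact, and connected. As $\mu\to0$, the difference quotients tend to the gradients uniformly on compact sets, and the term $N_t$ in (3) tends to zero. Passing to the limit in (3) gives (2).

*Proof of (ii).* The initial point is regular, and Lemma 4(b) shows that the singular points have length zero for almost every $\alpha$. Let $s$ be arclength on $\Gamma$, and let $S$ be the closed null set of singular parameter values. Off $S$, the arclength parameterization is $C^1$ by the implicit function theorem.

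If $S\ne\emptyset$, choose continuous functions $0\le\chi_j\le1$ that equal 1 on $S$, vanish at distance at least $1/j$ from $S$, and satisfy $\int\chi_j\le2^{-j}$. The function $\chi=1+\sum_j\chi_j$ is locally integrable, continuous with values in $[1,\infty]$, and infinite exactly on $S$. Take $\int_0^s\chi$ as the new parameter. The speed becomes $1/\chi$, which is continuous and vanishes exactly on $S$. The new parameterization is therefore $C^1$.

*Proof of (iii).* Suppose that a point of $Z\setminus\Gamma$ is joined to $\Gamma$ by an arc in $Z$. Since $\Gamma$ is closed in $Z$, the arc has a first point on $\Gamma$. By Lemma 3(c), this is not the initial point. It is therefore the vertex of a triod of zeros in $M$, which Lemma 5(b) excludes.

*Proof of (iv).* By Lemma 5(a) and Lemma 3, $Z$ is a one-dimensional $C^1$ manifold of regular zeros, with the single boundary point $(w^{(0)},1)$. The curve $\Gamma$ is the component of that point. Every solution of (5) stays in this component and traverses it at unit speed. $\square$

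No continuity of the weight rule at $\mu=0$ was used. This lets one path visit every reference point of the scalarization of Pascoletti and Serafini [20]. Choose a smooth curve $z:(0,1]\to R^p$ that has every point of $R^p$ as a limit point as $\mu\to0$. Use the exponential weights

$$\lambda_q(y,\mu)=\frac{\exp((y_q-z_q(\mu))/\mu)}{\sum_{j=1}^p\exp((y_j-z_j(\mu))/\mu)}.\tag{7}$$

**Theorem 7.** *In Theorem 6(i) or (v), use the weights (7), and let $X^*$ be the limit set of $x$ along $\Gamma$. For every $\bar z\in R^p$, the connected set $X^*$ contains a KKT point $x^*$ whose weight vector is supported on the indices that maximize $f_q(x^*)-\bar z_q$. If $\Omega$ is convex and every $f_q$ is pseudoconvex, then $f(X^*)$ contains $f(\bar x)$ for every efficient solution $\bar x$.*

*Proof.* Choose $\mu_j\to0$ with $z(\mu_j)\to\bar z$. The curve $\Gamma$ meets each level $\mu_j$. Take a limit point $(x^*,u^*,v^*,\lambda^*)$ along these levels. By (7), $\lambda_q^*=0$ unless $f_q(x^*)-\bar z_q$ is maximal.

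For the second assertion, take $\bar z=f(\bar x)$. If the maximum were positive, then $f_q(\bar x)<f_q(x^*)$ whenever $\lambda^*_q>0$. Pseudoconvexity would give $(\bar x-x^*)^T\nabla f(x^*)\lambda^*<0$. But the segment from $x^*$ to $\bar x$ is feasible, so (2) makes this quantity nonnegative. Thus $f(x^*)\le f(\bar x)$, and efficiency gives equality. $\square$

## 3. Examples

We now show that the exponent in Theorem 6(iv) cannot be lowered. The singular zero that we construct lies on every path to the KKT set.

**Theorem 8.** *Let $0<\kappa<1/3$ and $\tau\in[0,1]$, and define $k$ as in Theorem 6. There is a problem (1) on a ball in $R^k$, satisfying $(B_1)$–$(B_4)$, with a $C^\infty$ constraint and $C^{k,\kappa}$ objectives, that has the following property. For all $(x^{(0)},\alpha,A)$ near $((-1,\dots,-1),0,0)$, every continuous path of zeros of (3) that starts at $(w^{(0)},1)$ and along which $\mu\to0$ contains a singular zero. The constraint and the gradient bound $K$ can be chosen independently of $\tau$.*

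The last sentence ensures that the examples include the small steps allowed in Theorem 6. Both examples use the following lemma.

**Lemma 9.** *Let $0<\kappa<1/3$. There are $a,b\in C^{1,\kappa}(R)$, supported in $[-1,1]$, and constants $T,\varepsilon_0>0$ with $|a|\le T$ such that the following holds. If $E$ has $C^2$ norm at most $\varepsilon_0$ on $[-1,1]^2\times[-T,T]$, then*

$$\Phi(X,Y)=X+a(X)+Y+b(Y)+E(X,Y,a(X))\tag{8}$$

*has a zero $(X^*,Y^*)\in[-1,1]^2$ at which $\nabla\Phi=0$. Moreover, $\Phi(X^*,Y)$ has the sign of $Y-Y^*$ for all $Y\in[-1,1]$.*

*Proof. Step 1: construction.* Take $\delta>0$ sufficiently small, and put

$$\rho=\delta^{1/\kappa},\qquad\omega=\delta/400,\qquad\nu=\delta\omega/4.$$

Since $\kappa<1/3$, we have $\rho=o(\delta^3)$. For integers $0\le s\le4.4/\delta$, let $\sigma_s=0.9+s\delta/4$ and $z_s=30\omega s$. A *cell* is a closed interval of radius $\rho$.

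The cells for $a$ have centers $x_{s,i}$, where $i$ is an integer with $|i\nu|\le6$. Place these centers $3\rho$ apart in lexicographic order. There are $O(\delta^{-3})$ of them, so the cells fit inside $(0,1/2)$. Choose a smooth function $a_0$, supported in $(-1,1)$, with

$$a_0(X)=i\nu-\sigma_sX\quad\text{on the cell centered at }x_{s,i}.$$

The cells for $b$ have centers $z_s+2\rho j$, where $j$ is an integer with $|2\rho j|\le\omega/2$. They lie in $[-1/2,1/2]$. Let $0\le\chi\le1$ be smooth, equal to 1 on $[-1,1]$, and supported in $[-2,2]$. Put

$$b_0(Y)=-\sum_s\sigma_s(Y-z_s)\,\chi\big((Y-z_s)/\omega\big).$$

Define $a^{[0]}=0$ and

$$a^{[d+1]}(X)=a_0(X)+\rho\delta\sum_c a^{[d]}\big((X-c)/\rho\big),$$

where $c$ runs over the cell centers for $a$. Define $b^{[d]}$ in the same way from $b_0$ and its cells. The cell of level 0 is $[-1,1]$. The cells of level $d+1$ are the images of those of level $d$ under the maps $X\mapsto c+\rho X$. The functions $a^{[d]}$ and $b^{[d]}$ are affine on their cells of level $d$.

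The increment from level $d$ to level $d+1$ has first derivative $O(\delta^d)$ and second derivative $O((\delta/\rho)^d)$. Since $\delta=\rho^\kappa$,

$$\sum_d\delta^d\min(1,r\rho^{-d})=O(r^\kappa).$$

Hence the two sequences converge in $C^1$ to functions $a,b\in C^{1,\kappa}$. Let $T$ bound all $|a^{[d]}|$. We also have $|b_0|\le4\omega$ and $|b|\le1/20$.

*Step 2: a sign property of $b$.* Let $Y^*$ lie in a nested sequence of cells for $b$, one of each level. We claim that

$$Q(Y):=\frac{b(Y)-b(Y^*)}{Y-Y^*}-b'(Y^*)\ge\frac\delta4|Y-Y^*|\qquad(|Y|\le1,\ Y\ne Y^*).\tag{9}$$

Suppose that the first cell belongs to $z_s$. By self-similarity, $-b'(Y^*)=\sigma_s+\delta\theta$ with $\theta\ge0.9$. Let $Q_0(Y)$ be $Q(Y)$ with $b_0$ in place of $b$ in the difference quotient only.

If $Y$ is outside the supports of the other summands of $b_0$, then

$$Q_0(Y)=\delta\theta+\sigma_s\Big(1-\chi\big((Y-z_s)/\omega\big)\Big)\frac{Y-z_s}{Y-Y^*}\ge0.9\delta.$$

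Otherwise $|Y-Y^*|\ge27\omega$, and $Q_0(Y)\ge0.9-8/27\ge0.9\delta$.

If $Y$ is outside the first cell, then $|Y-Y^*|\ge\rho/2$. Since $|b-b_0|\le\rho\delta/20$, we get $Q(Y)\ge0.9\delta-\delta/5\ge\delta/2$. Inside the first cell, $Q$ is $\delta$ times the corresponding quantity for the rescaled points. Thus, if $Y$ lies in the cell of level $d$ but not in the next one, then $Q(Y)\ge\delta^{d+1}/2$. As $|Y-Y^*|\le2\rho^d\le2\delta^d$, this proves (9).

*Step 3: recurrence.* Call $L=c_0+c_1X+c_2Y$ *admissible* if $|c_0|\le3$ and $c_1,c_2\in[0.95,2]$. We show that, for admissible $L$, there are cell centers $\bar X,\bar Y$ such that

$$\frac{L(\bar X+\rho X,\bar Y+\rho Y)+a_0(\bar X+\rho X)+b_0(\bar Y+\rho Y)}{\rho\delta}=c_0'+c_1'X+c_2'Y\tag{10}$$

on $[-1,1]^2$, with $|c_0'|\le1.75$ and $c_1',c_2'\in[1.25,1.75]$.

Choose $s,s'$ so that $c_1'=(c_1-\sigma_s)/\delta$ and $c_2'=(c_2-\sigma_{s'})/\delta$ lie in $[1.25,1.75]$. At $(x_{s,i},z_{s'}+2\rho j)$, the value of $L+a_0+b_0$ is

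$$\big[c_0+c_2z_{s'}+\delta c_1'x_{s,i}+i\nu\big]+2\rho\delta c_2'j.$$

As $i$ varies, the bracket changes sign in steps of size at most $2\nu$. Choose $i$ so that its modulus is at most $\nu$. Then choose the integer $j$ that minimizes the modulus of the whole expression. This minimum is at most $\rho\delta c_2'$. Also, $|2\rho j|\le\nu/\delta+\rho\le\omega/2$, so $j$ indexes a cell. This proves (10).

*Step 4: iteration.* Let $\Phi_d$ be (8) with $a^{[d]},b^{[d]}$ in place of $a,b$. On a product of two cells of level $d$, rescale the variables to $[-1,1]^2$ and divide values by $(\rho\delta)^d$. Let $L_d$ be the affine Taylor polynomial at the origin of the rescaled $\Phi_d$. For small $\varepsilon_0$, the function $L_0$ is admissible.

On the same square, the rescaled $\Phi_{d+1}$ differs from $L_d+a_0+b_0$ by at most $C\varepsilon_0$ in $C^1$, with $C$ independent of $d$. To see this, note that there are two error terms.

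- The Taylor remainder of $\Phi_d$ contributes $O(\varepsilon_0(\rho/\delta)^d)$, because $a^{[d]}$ and $b^{[d]}$ are affine there with uniformly bounded slopes.
- The change in $E$ contributes $a_0(X)$ times an average of $\partial_3E$. In the rescaled variables, that average has $C^1$ norm $O(\varepsilon_0)$.

Choose $\varepsilon_0<\delta/4$ so small that $C\varepsilon_0\le\rho\delta/4$. By Step 3, a square with admissible $L_d$ then contains a square with admissible $L_{d+1}$. These squares shrink to a point $(X^*,Y^*)$. At their centers, $\Phi_d=O((\rho\delta)^d)$ and $\nabla\Phi_d=O(\delta^d)$. Since $\Phi_d\to\Phi$ in $C^1$, both $\Phi$ and $\nabla\Phi$ vanish at $(X^*,Y^*)$.

Finally, Taylor's formula for $E$ in the variable $Y$ gives

$$\left|\frac{\Phi(X^*,Y)}{Y-Y^*}-Q(Y)\right|\le\frac{\varepsilon_0}2|Y-Y^*|.$$

Together with (9), this proves the sign assertion. $\square$

In both examples, all objectives equal one function $F$, and $l=0$, $m=1$, $\bar g=0$. The constraint $g$ is smooth, radial, convex, and coercive, and it equals $-1$ for $\|x\|\le3$. We take $N_t=u\nabla_tg$. By convexity, $(B_1)$–$(B_4)$ hold for every interior initial point.

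Put $\varepsilon=\mu/(1-\mu)$. Where $g=-1$ and $\nabla_tg=0$, the system $H=0$ reduces to $u=\mu\beta$ and

$$\nabla_tF(x)+\varepsilon(x-x^{(0)})+\mu\big[\alpha+A(w,\mu)\big]=0.\tag{11}$$

We call $x^{(0)}=(-1,\dots,-1)$, $\alpha=0$, $A=0$ the *base parameters*. In each example we first fix a small $r>0$ and then a sufficiently small neighborhood of the base parameters.

*Example 1 (exact gradients).* Let $\tau=0$ and $n=2$. Write $X=x_1/r$ and $Y=x_2/r$, and define $F\in C^{2,\kappa}$ by $\nabla F=(\varphi_1(x_1),\varphi_2(x_2))$, where

$$\varphi_1=x_1^3-x_1-1-r^{3/2}(X+a(X)),\qquad\varphi_2=x_2^3-x_2-1+r^{3/2}(Y+b(Y)).$$

For $|x_1|\le r$ and $|x_2|\le2$, the first component of (11) has a positive $\mu$-derivative and runs from a negative value to $+\infty$. It therefore determines $\mu$ as a smooth function of $(x_1,x_2,\varphi_1)$. Substitution into the second component gives a scalar equation $\Psi=0$. At the base parameters,

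$$\Psi=x_2^3+r^{3/2}(Y+b(Y))+\frac{1+x_2}{1+x_1}\big[r^{3/2}(X+a(X))-x_1^3\big].$$

On $|X|,|Y|\le1$, the function $r^{-3/2}\Psi$ has the form (8) with $\|E\|_{C^2}=O(r)$. Hence Lemma 9 applies at the base parameters and at all nearby ones. It gives a point $x^*$ where $\Psi$ and $\nabla\Psi$ vanish, and thus a singular zero of $H$.

For $r\le|x_2|\le2$, at the base parameters, $\partial_2\Psi=3x_2^2+r^{1/2}+O(r^{3/2})>0$. This inequality persists for nearby parameters. With the sign assertion of Lemma 9, it shows that the singular zero is the only zero with $x_1=x_1^*$ and $|x_2|\le2$.

Consider the rectangle $[-2,x_1^*]\times[-2,1]$, whose interior contains $x^{(0)}$. On it $\varphi_1<-1/2$, so a path of zeros with $\mu\to0$ must leave it. On the sides $x_i=-2$, the $i$th component of (11) is negative. On the side $x_2=1$, the second component forces $\varepsilon$ to be close to $1/2$. The first component is then close to $x_1^3-(x_1+1)/2$, which is less than $-1/3$ on $[-2,0]$. Thus the path leaves through the side $x_1=x_1^*$, at the singular zero.

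Inside this rectangle, the homotopies of [4, 7] also reduce to (11), with $\alpha=0$ and $A=0$. Hence twice continuous differentiability, the hypothesis stated in [7], does not ensure a regular path for almost every initial point.

*Example 2 (difference quotients).* Let $0<\tau\le1$ and $n=1$. Put

$$t_0=\tau/2,\qquad c=3-\tau/2,\qquad\Theta(t)=t^2/(\tau-t).$$

Choose a smooth function $F_0(s)$ equal to $-cs$ for $s\le\tau/8$, to $-\Theta(s)+(s-t_0)^3$ for $|s-t_0|\le\tau/8$, and to $0$ for $s\ge7\tau/8$. In the two gaps, use convex combinations of the neighboring formulas, with cutoffs at scale $\tau$. Then $|F_0'|$ has a bound independent of $\tau$, and $F_0(s)+\Theta(s)$ has the sign of $s-t_0$ on $(0,\tau)$.

Let $\zeta$ be a smooth cutoff, equal to 1 on $[-\tau/16,\tau/16]$ and supported in $(-\tau/8,\tau/8)$. Write $\tilde a(X)=X+a(X)$ and $\tilde b(Y)=Y+b(Y)$, and put

$$F(s)=F_0(s)+r^{3/2}\Big[\zeta(s-t_0)\,\tilde b\Big(\frac{s-t_0}r\Big)-\zeta(s)\,\tilde a\Big(\frac sr\Big)\Big].$$

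Then $F\in C^{1,\kappa}$, and $F\to F_0$ in $C^1$ as $r\to0$.

Use $y=x+\tau\mu$ in place of $\mu$, and multiply (11) by $t=y-x$. At the base parameters, the left-hand side becomes

$$\Psi(x,y)=F(y)-F(x)+(x+1)\Theta(y-x).$$

We have $\Theta(t_0)=\tau/2$ and $\Theta'(t_0)=3$. So, with $F_0$ in place of $F$, this function and its gradient vanish at $(0,t_0)$. In the variables $X=x/r$ and $Y=(y-t_0)/r$, the function $r^{-3/2}\Psi$ therefore has the form (8) with $\|E\|_{C^2}=O(r^{1/2})$. For all nearby parameters, Lemma 9 gives a singular zero $(x^*,y^*)$.

This is the only zero with $x=x^*$:

- For $|y-t_0|\le r$, this follows from Lemma 9.
- For $r\le|y-t_0|\le\tau/16$, we have $\partial_y\Psi=3(y-t_0)^2+r^{1/2}+O(r)>0$.
- For the remaining $y$, the left-hand side of (11) is positive when $\mu$ is near 1. Elsewhere it is uniformly close to $(F_0(t)+\Theta(t))/t$, which is bounded away from zero there.

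For $x\in[-2,x^*]$ and small $\mu$, the left-hand side of (11) is close to $-c$. At $x=-2$, it is negative for every $\mu$. A path of zeros from the initial point with $\mu\to0$ must therefore cross $x=x^*$, and it does so at the singular zero. This completes the proof of Theorem 8. $\square$

## 4. Conclusions

Under $(B_1)$–$(B_4)$, the regular path obtained in [6] for $C^3$ data exists for $C^{1,\kappa}$ data with $\kappa>1/3$, once small difference steps and a generic affine perturbation are used. For this homotopy, the exponent $1/3$ cannot be lowered. For $C^1$ data there is still a simple $C^1$ curve whose limit points are KKT points.

We have not settled the endpoint $\kappa=1/3$, and we do not claim that the exponent $1/8$ for the absence of branching is optimal. The boundedness and cone assumptions remain in force, and convergence of the path to a single point is not asserted.
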